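# On the Power of Source Screening without a Genie

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-dimensional subspace of $\mathbb R^d$ shared by $M$ regression sources with $n$ samples each. Let $N=Mn$, and let $\lambda_k$ be the smallest eigenvalue of the source diversity matrix. Wang, Mclaughlin and Su showed that the rate $\sqrt{d/(N\lambda_k)}$ is attainable if an *admissible* subpopulation is given and $n\ge1/\lambda_k$. Cai, Chakraborty and Kpotufe later reached this rate by pooling all sources, again for $n\gtrsim1/\lambda_k$. We show that when an admissible subpopulation exists but is unknown, the minimax risk is of order
$$1\wedge\sqrt{\frac{d}{N\lambda_k}\Big(1+\frac{e^{-\Theta(n/k)}}{n\lambda_k}\Big)}.$$
The exponential factor is the gain over the best previous bound. It lowers the required local sample size from $1/\lambda_k$ to $k\log(e/(k\lambda_k))$, and this order is necessary. Our upper bound extends to arbitrary local heads, allows heterogeneous sub-Gaussian designs, and has no logarithmic loss. Above the threshold we give an adaptive screening algorithm, with a polynomial-time version under an additional signal condition.

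## 1 Introduction

A shared feature extractor is only as accurate as its worst-estimated direction. When few sources use a direction, the others contribute mostly noise to its estimate. This suggests screening the sources before training.

Wang, Mclaughlin and Su (2026) formalized this idea. They call a subpopulation admissible if its local heads are well conditioned and its size is of order $kM\lambda_k$. Their main theorem states that, when $n\ge1/\lambda_k$, training on a given admissible subpopulation attains the optimal rate $\sqrt{d/(N\lambda_k)}$. Their search guarantee needs a genie who reveals the heads, and their data-driven search is a heuristic.

Cai, Chakraborty and Kpotufe (2026) then showed, under restrictions on the sample sizes, that a spectral estimator using *all* sources attains
$$\mathcal R_\star=1\wedge\Big(\sqrt{\frac d{N\lambda_k}}+\frac{\sqrt{Md}}{N\lambda_k}\Big).\tag{1}$$
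This matches the lower bound of Niu et al. (2024) over unrestricted heads. The first term dominates when $n\ge1/\lambda_k$, so screening does not improve the rate there. Any gain must come from the second term, where identifying the useful sources is itself difficult.

*Question: Can sources be screened, using only their own data, well enough to beat (1)?*

*Technical question: If an admissible subpopulation exists but is unknown, what is the minimax risk, and for which $n$ is it of order $\sqrt{d/(N\lambda_k)}$?*

**Contributions.**

- We prove an upper bound in which the second term of (1) decays exponentially (Theorem 1). It needs no genie and no bound on any condition number.
- We prove a lower bound of the same form (Theorem 2). The two bounds differ only in the leading constant and the constant in the exponent.
- We deduce that $n\asymp k\log(e/(k\lambda_k))$ is the threshold for the rate of Wang et al. when the subpopulation is unknown (Corollary 3).
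- We give a screening algorithm that attains this rate above the threshold without knowing $\lambda_k$ or the size of the subpopulation (Theorem 4).

## 2 Related Work

**Representation Learning.** Rates for shared linear representations were obtained by Tripuraneni et al. (2021) and Duchi et al. (2022), among others. Niu et al. (2024) proved that (1) is a lower bound. Using independent replicas of local averages, they matched it up to logarithms and a factor $\sqrt{\lambda_1/\lambda_k}$ in the first term.

Cai et al. (2026) removed that factor with the perturbation bound of Cai and Zhang (2018). Their sharp result for linear regression is stated for $n\gtrsim d$, $k\gtrsim\log M$ and $M\le e^{cn}$. For Gaussian designs they also treat $n\gtrsim k$, up to logarithms, by truncating responses. Their target is the span of the regression vectors, which agrees with ours for isotropic designs. Yang and Wu (2026) study Gaussian random heads. None of these rates improves when the weak directions are concentrated on few sources.

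**Sparse Models.** Searching over supports is standard in sparse PCA (Vu and Lei, 2013). Cai, Ma and Wu (2013) also use one part of the data to turn subspace estimation on another part into a linear problem. Those works estimate the sparse factor, whereas we estimate the dense one. Our lower bound uses a sparse-mixture $\chi^2$ calculation in the manner of Ingster (1997). Discrete priors on heads also appear in Cai et al. (2026).

**Design and Uniform Estimation.** Our semidefinite program is the usual relaxation of E-optimal design (Boyd and Vandenberghe, 2004, §7.5). The idea of building a uniform estimator from robust estimates of chaining increments is taken from Bartl and Mendelson (2025).

## 3 Problem Setup

Source $i\in[M]$ holds $n\ge3$ i.i.d. pairs $(x_{ij},y_{ij})\in\mathbb R^d\times\mathbb R$, and the sources are independent. Write $\mathcal O^{d\times k}$ for the matrices with orthonormal columns, and $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$.

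**Assumption 1.** There are $B^\star\in\mathcal O^{d\times k}$ and local heads $\alpha_i^\star\in\mathbb R^k$, with $\|\alpha_i^\star\|\le1$, such that $\mathbb E[y_{ij}x_{ij}]=B^\star\alpha_i^\star$. For a known constant $K$ and all unit vectors $u$, we have $\|y_{ij}\|_{\psi_2}\le K$ and $\|\langle u,x_{ij}\rangle\|_{\psi_2}\le K$.

This covers the sub-Gaussian model of Wang et al. There $y_{ij}=x_{ij}^\top\theta_i^\star+\xi_{ij}$ and $\Gamma_i\theta_i^\star=B^\star\alpha_i^\star$, with unknown covariances $\Gamma_i$ whose eigenvalues are of order one. The *Gaussian model* is the case of independent $x_{ij}\sim N(0,I_d)$ and $\xi_{ij}\sim N(0,1)$.

Let $A=[\alpha_1^\star,\dots,\alpha_M^\star]$, and let $A_S$ be its submatrix with columns in $S$. The eigenvalues of $AA^\top/M$ are $\lambda_1\ge\dots\ge\lambda_k$. The loss is
$$\|\sin\Theta(B,B^\star)\|=\|BB^\top-B^\star B^{\star\top}\|=\|(I-BB^\top)B^\star\|.$$
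Positive constants $c,C$ depend only on $K$, unless stated otherwise, and may change from line to line.

We restate the definition of Wang et al. with its constants made explicit. Fix $\kappa_0\ge129$.

**Definition 1 (Admissible subpopulation).** Let $A$ have unit columns and rank $k$. A set $S\subseteq[M]$ is *admissible* if $A_SA_S^\top$ has condition number at most $\kappa_0$ and $\kappa_0^{-1}\le|S|/(kM\lambda_k)\le\kappa_0$.

| | Subpopulation | Local sample size |
|---|---|---|
| Wang et al. (2026) | given | $n\ge1/\lambda_k$ suffices |
| Cai et al. (2026) | not used | $n\gtrsim1/\lambda_k$ suffices, under the restrictions in Section 2 |
| This paper | unknown | $n\gtrsim k\log(e/(k\lambda_k))$ suffices, and this order is necessary |

*Table 1: Conditions for the rate $\sqrt{d/(N\lambda_k)}$ when an admissible subpopulation exists.*

## 4 Main Results

Section 4.1 illustrates the gain for orthogonal heads. Section 4.2 gives the upper and lower bounds, and Section 4.3 gives the adaptive algorithm. The theorems are proved in the appendices.

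### 4.1 Potentials of Screening without a Genie

Suppose every head is one of $k$ orthonormal vectors and the rarest occurs $m$ times, so that $\lambda_k=m/M$. A source with the rare head stands $\sqrt n$ noise units away from the others along that head. If the direction were known, thresholding would retain most of these sources and only about $Me^{-cn}$ others.

The direction is not known, however, and pooling may be too noisy to give even a rough estimate of it. We show that exponential suppression is possible nonetheless.

For example, take $k=2$, $d=M^{1/4}$ and $n=C\log M$, and ignore logarithms in the rates.

- If $m=M^{1/2}$, then (1) is vacuous, while our bound is $M^{-1/8}$.
- If $m=M^{3/4}$, then (1) gives $M^{-1/8}$, while we attain $M^{-1/4}$ in polynomial time.

Example 1 of Cai et al. (2026) is the case $k=2$, $m=1$. Their bound reaches $\sqrt{d/n}$ for $n\gtrsim M$, and ours does so for $n\gtrsim\log M$.

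### 4.2 On the Fundamental Limits of Screening

#### 4.2.1 Upper and Lower Bounds

Only the size of a subpopulation and its weakest direction matter for the upper bound.

**Definition 2.** For an integer $1\le s\le M$ and a real $m>0$, let $\mathcal H(s,m)$ be the set of $A\in\mathbb R^{k\times M}$, with columns of norm at most one, such that $A_SA_S^\top\succeq mI_k$ for some $S$ with $|S|\le s$.

Taking traces shows that $km\le s$ whenever this class is nonempty. Define
$$\mathcal R_a(s,m)=1\wedge\Big(\sqrt{\frac d{nm}}+\frac{\sqrt{Md}}{nm}\,e^{-a\,nm/s}\Big).$$

**Theorem 1 (Upper bound).** There is an estimator $\widehat B$, depending only on the data and on $(k,s,m,K)$, such that under Assumption 1, for every $A\in\mathcal H(s,m)$,
$$\mathbb E\|\sin\Theta(\widehat B,B^\star)\|\le C\,\mathcal R_c(s,m).$$

Every $A$ of rank $k$ lies in $\mathcal H(M,M\lambda_k)$. The case $s=M$ therefore already gives (1) for all $n\ge3$, with no logarithms and no restriction relating $n$, $d$ and $M$.

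**Theorem 2 (Lower bound).** Let $2\le k\le d/2$, $m\ge1$ and $128km\le s\le M$. In the Gaussian model,
$$\inf_{\widehat B}\ \sup_{B^\star,\ A\in\mathcal H(s,m)}\mathbb E\|\sin\Theta(\widehat B,B^\star)\|\ge c\,\mathcal R_{128}(s,m).$$
This remains true if $A$ must have unit columns, satisfy $m\le M\lambda_k\le64m$, and contain a set $S$ with $|S|\le s$ and $mI\preceq A_SA_S^\top\preceq(s/k)I$.

#### 4.2.2 Populations with an Admissible Subpopulation

Let $\mathcal G(\lambda)$ be the set of $A$ that have an admissible subpopulation and satisfy $\lambda\le\lambda_k\le64\lambda$. Put
$$\Phi_a=1\wedge\sqrt{\frac d{N\lambda}\Big(1+\frac{e^{-an/k}}{n\lambda}\Big)}.$$

**Corollary 3 (Minimax optimality without a genie).** The following hold with constants depending only on $K$ and $\kappa_0$.

1. Under Assumption 1, some estimator has risk at most $C\Phi_c$ on all of $\mathcal G(\lambda)$. In particular, its risk is $O(\sqrt{d/(N\lambda)})$ when $n\ge Ck\log(e/(k\lambda))$.
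2. Let $2\le k\le d/2$ and $1/M\le\lambda\le1/(128k)$. In the Gaussian model, the minimax risk over $\mathcal G(\lambda)$ is at least $c\Phi_C$. In particular, when $n\le ck\log(1/(k\lambda))$, it is at least $c\min\{1,(k\lambda)^{-1/4}\sqrt{d/(N\lambda)}\}$.

*Proof.* An admissible $S$ satisfies $\lambda_{\min}(A_SA_S^\top)\ge|S|/(k\kappa_0)\ge M\lambda/\kappa_0^2$. Part 1 follows from Theorem 1 with $m=M\lambda/\kappa_0^2$ and $s=M\wedge\lfloor64\kappa_0kM\lambda\rfloor$.

For part 2, apply Theorem 2 with $m=M\lambda$ and $s=\lceil128km\rceil$. Its set $S$ has condition number at most $129$ and satisfies $km\le|S|\le129km$, so it is admissible. Finally,
$$\frac{e^{-Cn/k}}{n\lambda}\ge\frac{e^{-(C+1)n/k}}{k\lambda}\ge(k\lambda)^{-1/2}$$
in the stated range of $n$. ∎

If $S$ is given, the bound of Niu et al. applied to $S$ needs only $n\gtrsim k$, up to logarithms in the rate. The factor $\log(e/(k\lambda))$ in the threshold reflects the cost of not knowing $S$.

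**Remark (Existence).** Wang et al. also state that $\|A\|^2\lesssim M/k$ guarantees a well-conditioned subpopulation. We do not use this statement, which needs a further hypothesis. Take the heads $\sqrt{1-\epsilon}\,e_j\pm\sqrt\epsilon\,e_k$, for $j<k$, in equal numbers, with $\epsilon\ll1/k$. Then $\|A\|^2\le M/(k-1)$. Yet every $A_SA_S^\top$ has trace $|S|$ and last diagonal entry $\epsilon|S|$, so its condition number is at least $1/(k\epsilon)$. Theorem 1 still applies to these heads.

### 4.3 Adaptive Subpopulation Search

Each source forms three disjoint folds of size $n_0=\lfloor n/3\rfloor$. For $r=1,2,3$, it computes a local average and a trimmed copy:
$$z_i^{(r)}=\frac1{\sqrt{n_0}}\sum_{j\in\text{fold }r}y_{ij}x_{ij},\qquad \check z_i^{(r)}=z_i^{(r)}\,\mathbf 1\Big\{\sum_{j\in\text{fold }r}y_{ij}^2\le2K^2n_0\Big\}.$$
Let $Z_r,\check Z_r\in\mathbb R^{d\times M}$ have these vectors as columns. For $V\in\mathbb R^{M\times q}$ with rows $v_i^\top$, and for $\ell\ge d$, define
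$$F_\ell(V)=\sum_{i:\ \|v_i\|^2\le n_0/\ell}z_i^{(3)}v_i^\top+\sum_{i:\ \|v_i\|^2>n_0/\ell}\check z_i^{(3)}v_i^\top.\tag{2}$$
Only heavily weighted sources are trimmed. This controls the tails without accumulating bias over all $M$ sources.

Let $\mathcal P_t=\{p\in[0,1]^M:\sum_ip_i\le t\}$ and $\Lambda_p=\operatorname{diag}(\sqrt{p_i})$. Write $\sigma_k$ for the $k$-th largest singular value. For $U\in\mathcal O^{d\times k}$, $t\in[M]$ and $p\in\mathcal P_t$, set
$$\operatorname{score}(U,t,p)=\sigma_k(U^\top\check Z_1\Lambda_p)-\operatorname{pen}(t),\qquad\operatorname{pen}(t)=C_\star\sqrt{t\log(eM/t)},$$
where $C_\star$ is a sufficiently large constant.

**Algorithm 1 (Adaptive Subpopulation Search).**

1. Select $(U,t,p)$ in one of two ways.
   - *Exhaustive version.* Maximize the score over $U$, $t$ and $p\in\mathcal P_t\cap\{0,1\}^M$.
   - *Convex version.* Let $U$ consist of eigenvectors for the $k$ largest eigenvalues of $Q=\frac12(\check Z_1\check Z_2^\top+\check Z_2\check Z_1^\top)$. Maximize the score over $t$ and $p\in\mathcal P_t$.
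2. Let $R\in\mathcal O^{M\times k}$ consist of the right singular vectors of $U^\top\check Z_1\Lambda_p$, and set $V=\Lambda_pR$.
3. Return any $\widehat B\in\mathcal O^{d\times k}$ whose range contains the range of $F_d(V)$.

The exhaustive version selects a subset of sources, and the convex version selects weights. For fixed $U$ and $t$, the convex version maximizes $\lambda_{\min}(\sum_ip_iU^\top\check z_i^{(1)}\check z_i^{(1)\top}U)$. This is a semidefinite program, and one percent relative accuracy suffices.

**Theorem 4.** Let Assumption 1 hold. Suppose that $A\in\mathcal H(s,m)$ for some unknown $(s,m)$ with $nm\ge Cs\log(eM/s)$. Then the exhaustive version satisfies
$$\mathbb E\|\sin\Theta(\widehat B,B^\star)\|\le C\sqrt{\frac d{nm}}.$$
The convex version satisfies the same bound if, in addition, $nm\ge C\sqrt{M(d+\log M)}$.

When $m\asymp M\lambda_k$ and $d\ge\log M$, the additional condition says only that the second term of (1) is below a small constant. Screening then removes that term in polynomial time.

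## 5 Extension to Nonlinear Models

Let $x_{ij}\sim N(0,I_d)$ and $\mathbb E[y_{ij}\mid x_{ij}]=h_i(B^{\star\top}x_{ij})$. Suppose that $h_i$ is $O(1)$-Lipschitz, $|h_i(0)|=O(1)$, and the errors are $O(1)$-sub-Gaussian. Then $y_{ij}$ is sub-Gaussian by Gaussian concentration.

The component of $x_{ij}$ orthogonal to $B^\star$ is centered and independent of $B^{\star\top}x_{ij}$. Hence $\mathbb E[y_{ij}x_{ij}]=B^\star\alpha_i^\star$, where $\alpha_i^\star=\mathbb E[h_i(\zeta)\zeta]$ and $\zeta\sim N(0,I_k)$. After rescaling the responses by a constant, Assumption 1 holds. Theorems 1 and 4 therefore apply with these effective heads.

## 6 Conclusion

Screening improves the minimax rate when local samples are scarce and the weak directions are concentrated on few sources. It needs no genie once $n\gtrsim k\log(e/(k\lambda_k))$.

Two questions remain open. We have not determined the exact constant in the exponent. Also, the estimator of Theorem 1 is not computationally efficient. The analogy with sparse PCA (Berthet and Rigollet, 2013) suggests that polynomial-time methods need some additional signal condition, but we do not prove this.

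# Appendices

## A Auxiliary Lemmas

In Appendices A–C, fix a set $S$ as in Definition 2, and write
$$W=\sqrt{n_0}\,B^\star A=\mathbb EZ_r,\qquad G_r=Z_r-W,\qquad\gamma^2=n_0m,\qquad\mu^2=\gamma^2/s.$$
Let $\mathcal B$ be the range of $B^\star$, and let $w_i$ be the $i$-th column of $W$. We have $n_0\ge n/5$, $\|w_i\|\le\sqrt{n_0}$ and $\sigma_k(W_S)\ge\gamma$. Since $km\le s$, we also have
$$k\mu^2\le n_0.\tag{3}$$
For a vector $b\in\mathbb R^M$, we write $b_T$ for $b$ with its entries outside $T$ set to zero.

**Lemma A.1.** For each fold and each unit vector $u$:

(a) $\mathbb E\exp(t\langle u,z_i-w_i\rangle)\le e^{Ct^2}$ for $|t|\le c\sqrt{n_0}$. Hence $\mathbb P(|\langle u,z_i-w_i\rangle|>t)\le2e^{-c\min(t^2,\,t\sqrt{n_0})}$ for all $t>0$.

(b) $\|\mathbb E\check z_i-w_i\|\le Ce^{-n_0/2}$ and $\|\langle u,\check z_i-w_i\rangle\|_{\psi_2}\le C$.

*Proof.* The products $y_{ij}\langle u,x_{ij}\rangle$ are independent and sub-exponential with norm at most $K^2$. This gives (a).

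By Markov's inequality, trimming occurs with probability at most $2^{n_0}e^{-2n_0}\le e^{-n_0}$. By Cauchy–Schwarz, the bias along $u$ is at most $\sqrt{n_0}e^{-n_0}+Ce^{-n_0/2}\le C'e^{-n_0/2}$.

It remains to bound $\mathbb P(|\langle u,\check z_i-w_i\rangle|>t)$. Fix a large constant $L$. For $t\le L\sqrt{n_0}$, part (a) bounds it by $2e^{-ct^2}+e^{-n_0}\le3e^{-c't^2}$. For larger $t$, use
$$\langle u,\check z_i\rangle^2\le2K^2\sum_j\langle u,x_{ij}\rangle^2.$$
The probability is then at most $\mathbb P(|\langle u,\check z_i\rangle|>t/2)\le2^{n_0}e^{-t^2/(8K^4)}\le e^{-ct^2}$. ∎

Put $\bar W=\mathbb E\check Z_r$ and $H_r=\check Z_r-\bar W$. The columns of $H_r$ are independent, so $\|u^\top H_rb\|_{\psi_2}\le C$ for unit vectors $u,b$. Take a union bound over $1/4$-nets. For any fixed orthogonal projector $\Pi$ of rank $q$ and any $\ell\ge0$, this gives
$$\mathbb P\big(\|H_r\Pi\|>C\sqrt{d+q+\ell}\big)\le e^{-\ell}.\tag{4}$$

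**Lemma A.2.** Fix $V\in\mathbb R^{M\times q}$ with $\|V\|\le1$ and $q\le d\wedge n_0$. For $\ell\ge d$ and $t\ge1$,
$$\mathbb P\big(\|F_\ell(V)-WV\|>Ct\sqrt\ell\big)\le e^{-t\ell}.$$

*Proof.* Since $\sum_i\|v_i\|^2\le q\le n_0$, the second sum in (2) has at most $\ell$ terms. Fix unit vectors $u,b$, and let $X=u^\top(F_\ell(V)-WV)b$. This is a sum of independent terms with coefficients $\langle v_i,b\rangle$, whose squares sum to at most one.

Only the trimmed terms are biased, so $|\mathbb EX|\le C\sqrt\ell$. The untrimmed terms have coefficients at most $\sqrt{n_0/\ell}$ in absolute value. Apply Lemma A.1(a) to them and Lemma A.1(b) to the others. This gives $\mathbb Ee^{c\sqrt\ell(X-\mathbb EX)}\le e^{C\ell}$. The claim follows from Markov's inequality and a union bound over $1/4$-nets, which contain at most $9^{d+q}\le9^{2\ell}$ pairs $(u,b)$. ∎

**Lemma A.3.** Fix a unit vector $u$ and $\ell\ge1$, and let $g=G_r^\top u$. Each of the following holds with probability at least $1-Ce^{-\ell}$.

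(a) For a fixed $T\subseteq[M]$, $\|g_T\|\le C(\sqrt{|T|}+\sqrt\ell+\ell/\sqrt{n_0})$.

(b) For a fixed orthogonal projector $\Pi$ of rank at most $\ell$, $\|\Pi g\|\le C(\sqrt\ell+\ell/\sqrt{n_0})$.

(c) For a fixed $0<\tau\le\sqrt{n_0}$, $\#\{i:|g_i|>\tau\}\le CMe^{-c\tau^2}+\ell$.

*Proof.* (a) We may assume that $T$ is nonempty. The variables $X_i=\min(g_i^2,\sqrt{n_0}|g_i|)$ are independent and satisfy $\mathbb P(X_i>t)\le2e^{-ct}$. Also $g_i^2\le X_i+X_i^2/n_0$. With the required probability,
$$\sum_{i\in T}X_i\le C(|T|+\ell),\qquad\max_{i\in T}X_i\le L:=C(\ell+\log(e|T|)).$$
Let $Y_i=\min(X_i,L)^2$. Since $Y_i/L\le X_i$, for small $c$ we have
$$\mathbb Ee^{cY_i/L}\le1+(c/L)\,\mathbb E[X_i^2e^{cX_i}]\le e^{C/L}.$$
Hence $\sum_{i\in T}Y_i\le C(|T|+L\ell)\le C'(|T|+\ell^2)$, except with probability $e^{-\ell}$. Combining these bounds proves (a).

(b) For a unit vector $b$, the variable $\langle b,g\rangle$ satisfies the bounds of Lemma A.1(a). Take a union bound over a $1/2$-net of the unit sphere in the range of $\Pi$, which has at most $5^\ell$ points.

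(c) A sum $Y$ of independent indicators satisfies $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$. Here $\mathbb EY\le2Me^{-c\tau^2}$, and Markov's inequality applies. ∎

## B Proof of Theorem 4

Let $C_0$ be a large constant. We prove the theorem under the hypothesis
$$\mu^2\ge C_0\log(eM/s).\tag{5}$$
We may assume $\gamma^2\ge C_0d$, since the loss is at most one. By (3) and (5), $k\le n_0$ and $\operatorname{pen}(s)\le\gamma/10$.

**Step 1: uniform control of the screening noise.** For $|T|=t$, Lemma A.1(b) gives $\|(\bar W-W)_T\|\le C\sqrt t$. Apply (4) to the coordinate projector onto $T$, with $\ell=2t\log(eM/t)+c\gamma^2$ and $c$ small. There are at most $(eM/t)^t$ such sets, and $\sum_t(eM/t)^{-t}\le1$. So, with probability at least $1-e^{-c\gamma^2}$,
$$\|(\check Z_1-W)\Lambda_p\|\le\operatorname{pen}(t)+\gamma/10\tag{6}$$
for all $t$ and all binary $p\in\mathcal P_t$. The square of the left side is convex in $p$, and the vertices of $\mathcal P_t$ are binary. Thus (6) holds on all of $\mathcal P_t$.

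**Step 2: the pilot in the convex version.** Here we also have $\gamma^4\ge C_0M(d+\log M)$. Let $\Pi$ project onto the row space of $\bar W$, and put $\ell=c\min(\gamma^2,\gamma^4/M)$ with $c$ small.

Apply (4) to $H_1\Pi$, $H_2\Pi$ and $H_1$. Conditionally on $H_1$, apply it also to $H_2$ and the projector onto the row space of $H_1$. With probability at least $1-4e^{-\ell}$,
$$\|H_1\Pi\|,\ \|H_2\Pi\|\le\frac\gamma{10},\qquad\|H_1H_2^\top\|\le C\sqrt{(M+d+\ell)(d+\ell)}\le\frac{\gamma^2}{100}.$$
The failure probability is at most $C/\gamma$. Indeed, either $\ell=c\gamma^2$, or $\gamma^2\le M$ and $\ell\ge\log M$. By Lemma A.1(b), (3) and (5), we also have
$$\|\bar W-W\|^2\le CMe^{-n_0}\le Cs\le\gamma^2/100.$$

For a unit vector $u$, put $a=\|\bar W^\top u\|$. Expanding $Q$ gives $|u^\top Qu-a^2|\le a\gamma/5+\gamma^2/100$. Therefore $Q'=Q+(\gamma^2/50)I$ satisfies $u^\top Q'u\ge(a-\gamma/10)^2\ge0$.

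For $u\in\mathcal B$ we have $a\ge0.9\gamma$, so $u^\top Q'u\ge0.64\gamma^2$. Thus the $k$-th eigenvalue of $Q'$ is at least $0.64\gamma^2$, and $Q'\succeq0.64\gamma^2UU^\top$. For $u\perp\mathcal B$ we have $a\le\gamma/10$, so $u^\top Q'u\le0.06\gamma^2$. It follows that $\|\sin\Theta(U,B^\star)\|^2\le0.06/0.64$, and hence $\sigma_k(U^\top W_S)\ge0.9\gamma$.

**Step 3: the selected sources retain the signal.** Consider the candidate $t=s$, $p=\mathbf 1_S$. Pair it with $U=B^\star$ in the exhaustive version, and with the pilot in the convex version. By (6), its score is at least
$$0.9\gamma-2\operatorname{pen}(s)-\gamma/10\ge0.6\gamma.$$
The selected triple therefore has score at least $\gamma/2$, even allowing for the optimization error. For this triple, the definition of $R$ and (6) give
$$\sigma_k(WV)\ge\sigma_k(U^\top\check Z_1\Lambda_pR)-\|(\check Z_1-W)\Lambda_p\|\ge\operatorname{score}(U,t,p)-\gamma/10\ge0.4\gamma.$$

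**Step 4: estimation.** Every unit vector of $\mathcal B$ equals $WVb$ for some $b$ with $\|b\|\le2.5/\gamma$. Since $F_d(V)b$ lies in the range of $\widehat B$,
$$\|\sin\Theta(\widehat B,B^\star)\|\le2.5\,\|F_d(V)-WV\|/\gamma.$$
The matrix $V$ has norm at most one and is independent of the third fold. By Lemma A.2, the expectation of the right side is at most $C\sqrt d/\gamma$. The exceptional events in Steps 1 and 2 add at most $C/\gamma$. ∎

## C Proof of Theorem 1

If (5) holds, use the exhaustive version of Algorithm 1. From now on, assume $\mu^2<C_0\log(eM/s)$.

In this range we screen separately for each direction. The first fold selects sources, the second weights them, and the third estimates the weighted sums.

Let $J=\lfloor c_1\mu^2\rfloor$ and $\delta=2^{-J}$, where $c_1\le1/(8C_0)$ is a small constant. Since $s\le eMe^{-\mu^2/C_0}$,
$$s+\gamma^2=(1+\mu^2)s\le C\delta^4M.\tag{7}$$
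We construct an estimator with
$$\mathbb E\|\sin\Theta(\widehat B,B^\star)\|\le C\,\delta\sqrt{Md(J+1)}\,/\gamma^2.\tag{8}$$
This suffices, because $\delta\sqrt{J+1}\le Ce^{-c\mu^2}$.

For $u\in\mathbb R^d$ and $\tau\in\mathbb R$, let $T(u,\tau)=\{i:\langle u,z_i^{(1)}\rangle\ge\tau\}$. These sets include $[M]=T(0,0)$. Define the family of weights
$$\mathcal A=\big\{b_T:\ T=T(u,\tau)\text{ for some }u,\tau;\ \ b\in\operatorname{range}(Z_2^\top),\ \|b\|\le1,\ \|b_T\|\le\delta\big\}.$$

### C.1 Estimating all weighted sums

**Lemma C.1.** There is a map $\widehat F:\mathcal A\to\mathbb R^d$, computed from the data and taking finitely many values, such that $\eta:=\sup_{a\in\mathcal A}\|\widehat F(a)-Wa\|$ satisfies $\mathbb E\eta\le C\delta\sqrt{d(J+1)}$.

*Proof.* Condition on the first two folds. We use Dudley's covering bound (Vershynin, 2018, Theorem 8.3.18). It states that for any probability measure $\pi$ and $0<\epsilon<1$, a class of sets of VC dimension $D$ has an $\epsilon$-net in $L^2(\pi)$ of size at most $(2/\epsilon)^{CD}$. The sets $T(u,\tau)$ are cut out by half-spaces, so $D\le d+1$.

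Take an $\epsilon$-net, of size at most $(3/\epsilon)^d$, of the unit ball of $\operatorname{range}(Z_2^\top)$. For each nonzero net point $b'$, apply the covering bound with $\pi_i=(b_i')^2/\|b'\|^2$. Since
$$\|b_T-b'_{T'}\|\le\|b-b'\|+\pi(T\triangle T')^{1/2},$$
the family $\mathcal A$ is covered by $(3/\epsilon)^{Cd}$ balls of radius $2\epsilon$.

For each $j>J$, we can therefore choose approximations $a^{[j]}$, taking at most $e^{Cdj}$ values, with $\|a-a^{[j]}\|\le2^{-j}$. Set $a^{[J]}=0$, which satisfies the same error bound. The vectors
$$\Delta_j(a)=2^j(a^{[j]}-a^{[j-1]})/3$$
have norm at most one. They take at most $e^{\ell_j/2}$ values, where $\ell_j=C'dj$.

Let $j^*$ be the least integer with $2^{-j^*}\sqrt N\le\delta$, and define
$$\widehat F(a)=\sum_{j=J+1}^{j^*}3\cdot2^{-j}\,F_{\ell_j}(\Delta_j(a)).$$
Lemma A.2 with $q=1$ and a union bound give $\mathbb E\max_a\|F_{\ell_j}(\Delta_j(a))-W\Delta_j(a)\|\le C\sqrt{\ell_j}$. Since $\|W\|\le\sqrt N$, we also have $\|W(a-a^{[j^*]})\|\le\delta$. Therefore
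$$\mathbb E\eta\le\delta+C\sum_{j>J}2^{-j}\sqrt{dj}\le C\delta\sqrt{d(J+1)}.\qquad∎$$

The estimator is
$$\widehat B\in\arg\min_{B\in\mathcal O^{d\times k}}\ \max_{a\in\mathcal A}\|(I-BB^\top)\widehat F(a)\|.\tag{9}$$

### C.2 The weights reach every direction

We may assume $\gamma^2\ge C_2\delta\sqrt{Md(J+1)}$, for a large constant $C_2$ chosen last, since otherwise (8) is trivial.

**Lemma C.2.** With probability at least $1-C/\gamma$, every unit vector $v\in\mathcal B$ has some $a\in\mathcal A$ with $\langle v,Wa\rangle\ge c\gamma^2/\sqrt M$.

*Proof.* **Step 1: the confidence level.** By (7) and $\delta^{-2}\ge J+1$,
$$\gamma^4\ge cC_2^2(s+\gamma^2)\,k(J+1)^2.$$
By (3), $s\ge k\gamma^2/n_0$. It follows that
$$\gamma^2\ge cC_2^2k(J+1)^2,\qquad n_0\gamma^2\ge cC_2^2k^2(J+1)^2.$$
Set $\ell=c_2\min(\gamma^2,\gamma\sqrt{n_0})$, with $c_2$ small. Then $\sqrt\ell+\ell/\sqrt{n_0}\le2\sqrt{c_2}\,\gamma$. For $C_2$ large, we have $\ell\ge c_2\gamma$, and $\ell$ exceeds any prescribed constant multiple of $k(J+1)$. All applications of Lemma A.3 below use this $\ell$.

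**Step 2: a net adapted to the signal.** Write $w(v)=W^\top v$. For $v\in\mathcal B$,
$$\|w(v)\|\ge\|w(v)_S\|\ge\gamma\|v\|.$$
Take a $(\delta/8)$-net of the unit sphere of the norm $\|w(\cdot)\|$ on $\mathcal B$, and rescale its points to Euclidean length one. This gives a deterministic set $\mathcal N$ with $|\mathcal N|\le(24/\delta)^k$. For each unit $v\in\mathcal B$, there are $u\in\mathcal N$ and $t>0$ with
$$\|w(tv)\|=\|w(u)\|,\qquad\|w(tv-u)\|\le\delta\|w(u)\|/8.\tag{10}$$
Call $u\in\mathcal N$ *strong* if $\|w(u)\|\ge\gamma/\delta$, and *weak* otherwise.

**Step 3: screening on the first fold.** For strong $u$, let $T_u=[M]$.

Now let $u$ be weak. This forces $J\ge1$, so $\sqrt s=\gamma/\mu\le\sqrt{c_1}\,\gamma$. Let $g=G_1^\top u$ and $T^\pm=T(\pm u,\mu/4)$. For $c_1$ and $c_2$ small, Lemma A.3(a) gives $\|g_S\|\le\gamma/4$.

Every $i\notin T^+\cup T^-$ satisfies $|w(u)_i|\le\mu/4+|g_i|$. Hence
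$$\|w(u)_{S\setminus(T^+\cup T^-)}\|\le\mu\sqrt s/4+\gamma/4=\gamma/2.$$
Let $T_u$ be whichever of $T^\pm$ carries more of the norm of $w(u)$. Then $\|w(u)_{T_u}\|^2\ge3\gamma^2/8$.

Every $i\in T_u$ has $|w(u)_i|\ge\mu/8$ or $|g_i|>\mu/8$. Lemma A.3(c) applies by (3). Together with (7), it gives, for $c_1$ small,
$$|T_u|\le64s/\delta^2+CMe^{-c\mu^2}+\ell\le C\delta^2M.\tag{11}$$

**Step 4: weighting on the second fold.** Condition on the first fold. For $u\in\mathcal N$, put $T=T_u$ and $h=G_2^\top u$. Let $\Pi$ project onto $\{w(v)_T:v\in\mathcal B\}$, which has dimension at most $k$. For $c_2$ small, Lemma A.3 and (7) give
$$\|h\|\le C\sqrt M,\qquad\|h_T\|\le C(\sqrt{|T|}+\gamma),\qquad\|\Pi h\|\le\gamma/16.$$
The bounds of Steps 3 and 4 hold for all $u\in\mathcal N$, except with probability $C|\mathcal N|e^{-\ell}\le e^{-\ell/2}\le C/\gamma$.

**Step 5: choice of the weights.** Fix a unit $v\in\mathcal B$, and take $u,t$ from (10). Put $T=T_u$, $\omega=w(u)_T$ and $f=Z_2^\top u=w(u)+h$. Whether $u$ is weak or strong, we have $\|\omega\|\ge\gamma/2$ and $\|w(tv)_T-\omega\|\le\|\omega\|/4$. Thus
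$$t\langle v,Wf_T\rangle=\langle\omega+\Pi h,\ w(tv)_T\rangle\ge\Big(\frac34-\frac18\cdot\frac54\Big)\|\omega\|^2\ge\frac12\|\omega\|^2.\tag{12}$$

Suppose that $u$ is weak. By (10), $\|tv-u\|\le1/8$, so $t\le9/8$. By (7), $\|w(u)\|<\gamma/\delta\le C\delta\sqrt M$. Together with (11), this gives $\|f\|\le C'\sqrt M$ and $\|f_T\|\le C'\delta\sqrt M$. So $a=f_T/(C'\sqrt M)$ belongs to $\mathcal A$, and (12) proves the claim.

Suppose that $u$ is strong. Then $\omega=w(u)$, and (10) gives $t\le\|\omega\|/\gamma$. The vector $a=\delta f/\|f\|$ belongs to $\mathcal A$. By (12), the bound $\|\omega\|\ge\gamma/\delta$, and (7),
$$\langle v,Wa\rangle\ge\frac{\delta\gamma\|\omega\|}{2(\|\omega\|+C\sqrt M)}\ge\frac{\gamma^2}{2(\gamma/\delta+C\sqrt M)}\ge\frac{c\gamma^2}{\sqrt M}.\qquad∎$$

### C.3 Completion of the proof

Since $Wa\in\mathcal B$, the objective in (9) is at most $\eta$ at $B^\star$. Hence $\|(I-\widehat B\widehat B^\top)Wa\|\le2\eta$ for all $a\in\mathcal A$. The same bound holds on the closed convex hull of $W\mathcal A$.

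On the event of Lemma C.2, the separating hyperplane theorem shows that this hull contains the centered ball of radius $c\gamma^2/\sqrt M$ in $\mathcal B$. Therefore
$$\mathbb E\|\sin\Theta(\widehat B,B^\star)\|\le\frac{C\sqrt M}{\gamma^2}\,\mathbb E\eta+\frac C\gamma.$$
By (7), $1/\gamma\le C\delta\sqrt M/\gamma^2$. Lemma C.1 now gives (8). ∎

## D Proof of Theorem 2

**Step 1: a prior on the heads.** Set
$$r=\lfloor s/32\rfloor,\qquad L=\lfloor M/(2r)\rfloor,\qquad\rho=8/L,\qquad\beta^2=m/r.$$
The hypotheses give $r\ge s/64\ge2km$, $\beta^2\le1/4$, $\rho\le1/2$ and $M/4\le rL\le M/2$.

Form $r$ disjoint blocks of $L$ sources, and label the blocks cyclically by $1,\dots,k-1$. Outside the blocks, give the head $e_j$ to $\lceil m\rceil$ *anchor* sources for each $j<k$, and give $e_1$ to the remaining sources.

In a block labelled $j$, each source independently has head $e_j$ with probability $1-\rho$. Otherwise it is *active*, and has head $\sqrt{1-\beta^2}\,e_j\pm\beta e_k$ with a uniform sign.

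Call a block *good* if it contains active sources of both signs. A block fails to be good with probability at most $2e^{-4}$, and the expected number of active sources is $8r$. Let $\mathcal E$ be the event that at least half of the blocks are good and at most $64r$ sources are active. By Markov's inequality, $\mathbb P(\mathcal E^c)\le4e^{-4}+1/8<1/5$.

On $\mathcal E$, let $S$ consist of the anchors and one pair of opposite signs from each good block. Then $|S|\le2km+2r\le s$, and $A_SA_S^\top$ is diagonal. Its last entry lies in $[m,2m]$. Its other entries lie between $m$ and
$$\lceil m\rceil+2\lceil r/(k-1)\rceil\le9r/k\le s/k.$$
Also $m\le M\lambda_k\le e_k^\top AA^\top e_k\le64m$. So on $\mathcal E$, the matrix $A$ satisfies all the restrictions in the theorem.

**Step 2: divergences.** For a unit vector $b\in\operatorname{span}(e_k,\dots,e_d)$, let $B_b=[e_1,\dots,e_{k-1},b]$. Let $\mathbf P_b$ be the law of all the data when $B^\star=B_b$ and the heads follow the prior, without conditioning on $\mathcal E$. It is a product over sources, and only sources in blocks depend on $b$.

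A source in a block labelled $j$ has law $P_b=(1-\rho)P^0+\rho P_b^1$. Here $P^0$ is the law of $n$ samples with regression vector $e_j$. The law $P_b^1$ is the equal mixture of the two laws with regression vectors $e_j+h$, where
$$h=-\nu e_j\pm\beta b,\qquad\nu=1-\sqrt{1-\beta^2}\le\beta^2.$$
Joint convexity of the KL divergence gives
$$\mathrm{KL}(P_b\|P_{b'})\le\tfrac12\rho n\beta^2\|b-b'\|^2.\tag{13}$$

For a second bound, consider the one-sample likelihood ratio of $e_j+h$ against $e_j$. It equals $\exp(\xi\langle h,x\rangle-\langle h,x\rangle^2/2)$, where $\xi=y-\langle e_j,x\rangle$. Under $e_j$, the product of two such ratios has expectation
$$\mathbb Ee^{\langle h,x\rangle\langle h',x\rangle}=\big[(1-\langle h,h'\rangle)^2-\|h\|^2\|h'\|^2\big]^{-1/2}.$$
Hence $\int dP_b^1\,dP_{b'}^1/dP^0=\Psi(\langle b,b'\rangle)$, where
$$\Psi(t)=\tfrac12\big[f(\beta^2t)+f(-\beta^2t)\big],\qquad f(t)=\big[(1+\beta^2-t)(1-2\nu^2-\beta^2-t)\big]^{-n/2}.$$

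For $|t|\le\beta^2$, both factors in $f$ are at least $1-\frac52\beta^2\ge e^{-4\beta^2}\ge e^{-1}$. Thus $|f''(t)|\le Cn^2e^{4n\beta^2}$ there. Since $\Psi'(t)=\frac12\beta^2[f'(\beta^2t)-f'(-\beta^2t)]$, we get $|\Psi'|\le Cn^2\beta^4e^{4n\beta^2}$ on $[-1,1]$. Using $\mathrm{KL}\le\chi^2$ and $P_{b'}\ge P^0/2$,
$$\mathrm{KL}(P_b\|P_{b'})\le4\rho^2\big[\Psi(1)-\Psi(\langle b,b'\rangle)\big]\le C\rho^2n^2\beta^4e^{4n\beta^2}\|b-b'\|^2.\tag{14}$$

Sum (13) and (14) over the $rL$ sources in blocks. We have $rL\rho=8r$, $rL\rho^2\le256r^2/M$ and $\beta^2\le64m/s$. Therefore
$$\mathrm{KL}(\mathbf P_b\|\mathbf P_{b'})\le\mathcal I\,\|b-b'\|^2,\qquad\mathcal I=C\min\Big\{nm,\ \frac{(nm)^2}{M}e^{256nm/s}\Big\}.$$

**Step 3: Fano's inequality.** Let $q=d-k\ge d/2$ and $\epsilon=c\min(1,\sqrt{d/\mathcal I})\le1/2$. By a volume argument, the ball of radius $\epsilon$ in $\operatorname{span}(e_{k+1},\dots,e_d)$ contains $16^q$ points $\zeta$ that are $\epsilon/16$-separated. For each of them, put $b=\sqrt{1-\|\zeta\|^2}\,e_k+\zeta$.

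Distinct $b,b'$ satisfy $\epsilon/16\le\|b-b'\|\le3\epsilon$ and $\langle b,b'\rangle\ge0$. Consequently,
$$\|\sin\Theta(B_b,B_{b'})\|=\sqrt{1-\langle b,b'\rangle^2}\ge\epsilon/32.$$
For small $c$, all pairwise divergences are at most $q\log2$.

Draw $b$ uniformly from this family, independently of $A$. By Fano's inequality, any estimator has loss at least $\epsilon/64$ with probability at least
$$1-\frac{(q+1)\log2}{q\log16}\ge\frac12.$$
With probability at least $3/10$, this occurs together with $\mathcal E$. Hence some $b$ and some $A$ satisfying $\mathcal E$ give risk at least $3\epsilon/640\ge c\,\mathcal R_{128}(s,m)$. ∎
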